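# A short proof of the Frieze–Sorkin bounds on the gap between the assignment and asymmetric traveling salesman problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an $n\times n$ matrix of independent uniform $[0,1]$ costs, Frieze and Sorkin proved that the cheapest tour exceeds the cheapest assignment by $O((\ln n)^2/n)$ with high probability, and by $\Omega(1/n)$ in expectation. We give short, elementary proofs of both bounds. For the first, we splice the cycles of the optimal assignment into a tour regardless of cost, and then remove the splicing edges by rotations. The second follows from considering the diagonal entries one at a time.

## 1 Introduction

Let $C=(C(i,j))$ be an $n\times n$ matrix, read as the edge costs of the complete digraph, with loops, on $[n]=\{1,\dots,n\}$. A permutation $\sigma$ of $[n]$ has edges $(i,\sigma(i))$ and cost $\sum_i C(i,\sigma(i))$. The Assignment Problem asks for the least cost $\mathrm{AP}(C)$ of a permutation. The Asymmetric Traveling Salesman Problem asks for the least cost $\mathrm{ATSP}(C)$ of a *tour*, that is, a permutation with only one cycle. Thus $\mathrm{AP}(C)\le \mathrm{ATSP}(C)$.

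Throughout, the $n^2$ entries of $C$ are independent and uniform on $[0,1]$, and *whp* means with probability tending to $1$ as $n\to\infty$. Karp [8] showed that the expected gap between the two optima is then $o(1)$, by patching together the cycles of the optimal assignment. Better estimates were found by Karp and Steele [10] and by Dyer and Frieze [2], who reached $O((\ln n)^4/(n\ln\ln n))$. Our subject is the main theorem of Frieze and Sorkin [7].

**Theorem 1.** *There are absolute constants $c_0,c_1>0$ such that, for independent uniform $[0,1]$ costs and $n\ge2$,*

$$\mathrm{ATSP}(C)-\mathrm{AP}(C)\le c_1\frac{(\ln n)^2}{n}\quad\text{whp},\qquad\qquad \mathbf E\big(\mathrm{ATSP}(C)-\mathrm{AP}(C)\big)\ge \frac{c_0}{n}.$$

We prove this with $c_0=1/8$ and $c_1=5300$, without trying to optimize either. As in [7], the upper bound is constructive: a randomized algorithm finds the tour in $O(n^3)$ arithmetic operations.

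The upper bound in [7] begins with expansion and order-statistic estimates, which bound the weighted diameter of an alternating digraph. Short cycles are then removed by growing pairs of trees while a random labelling is gradually exposed, and a further phase patches the long cycles. The lower bound there uses bounds on all the dual variables, a count of spanning trees with few branch vertices, and numerical and concentration estimates for $\mathrm{AP}(C)$.

Three observations let us dispense with these steps.

1. It is enough to control *most* of the dual variables, and one union bound does that.
2. If the cycles are spliced together at the outset, all later work is on Hamilton paths. No cycle lengths need to be tracked, and the added weight is a sum of independent minima.
3. A tour has no loop, and the penalty for forbidding a given loop is unlikely to be both positive and small.

The individual tools are known, and the contribution is the way they are combined. Conditioning on a dual solution goes back to Karp [9] and to Dyer, Frieze and McDiarmid [3]. Both it and the column symmetry of Section 2 appear in [7]. Our Lemma 2 is a version of this conditioning, close to the shortest-path formulation of Mordant [11]. The rotation is the double rotation used by Frieze [6] to find Hamilton cycles in random digraphs. Ferber, Kwan and Sudakov [5] use it, as we do, to remove unwanted edges from a Hamilton cycle one at a time. The lower bound adapts the threshold argument from the isolating lemma of Mulmuley, Vazirani and Vazirani [12].

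In related recent work on exact algorithms, D'Ambrosio [1, Proposition 19] gives a finer gap estimate on the event that the optimal assignment has no short cycle. We use no result from any of these papers. The only fact we quote is the classical law of the number of cycles in a random permutation.

## 2 Analysis of the Assignment Problem

In this section we bound each cost by a dual term plus an independent uniform variable, and show that the dual term is usually small.

Let $\pi$ be the optimal assignment, which is almost surely unique. Move it to the diagonal by setting

$$B(x,y)=C(x,\pi(y)).$$

Let $\Omega$ be the set of matrices in $[0,1]^{n\times n}$ whose unique optimal assignment is the identity. For each permutation $\sigma$, the map $C\mapsto B$ is a volume-preserving bijection from $\{\pi=\sigma\}$ onto $\Omega$. Hence $\pi$ is a uniform random permutation, $B$ is uniform on $\Omega$, and the two are independent. Write $t^+=\max\{t,0\}$.

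**Lemma 2.** *There are random vectors $u,v\in\mathbb R^n$ and a matrix $U$ of independent uniform $[0,1]$ entries such that $\pi$, $(u,v)$ and $U$ are mutually independent, and*

$$u_x+v_y\le B(x,y)\le (u_x+v_y)^++U(x,y)\qquad\text{for all }x,y.\tag{1}$$

**Proof.** Give each arc $(x,y)$ the length $B(x,y)-B(x,x)$. As the identity is optimal, no cycle has negative length. Let $v_y$ be the least length of a walk ending at $y$. The walk may start anywhere and may be empty, so $v_y\le0$. Put $u_x=B(x,x)-v_x$. The inequality $v_y\le v_x+B(x,y)-B(x,x)$ is the left half of (1).

Let $T=\{(x,y):B(x,y)=u_x+v_y\}$. This set contains the diagonal. It also contains every arc of a minimizing walk, because initial segments of such a walk are minimizing. So $T$ and the entries of $B$ on $T$ determine $u$ and $v$. Condition on $T$ and these entries. We claim that the possible values of $B$ are now exactly the matrices $B'\in[0,1]^{n\times n}$ with

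$$B'(x,y)=u_x+v_y\ \text{ on }T,\qquad B'(x,y)>u_x+v_y\ \text{ off }T.\tag{2}$$

These conditions are clearly necessary. Conversely, suppose that $B'$ satisfies them. A permutation inside $T$ costs the same under $B'$ as under $B$. Any other costs more than $\sum_x(u_x+v_x)$, the cost of the identity. So $B'\in\Omega$. Under $B'$, a walk from $x$ to $y$ has length at least $v_y-v_x\ge v_y$, and walks inside $T$ keep their lengths. Thus $B'$ gives the same $v$, $u$ and $T$, which proves the claim.

Since (2) describes a box, the entries off $T$ are conditionally independent, with $B(x,y)$ uniform between $w_{xy}=(u_x+v_y)^+<1$ and $1$. Off $T$, set

$$U(x,y)=\frac{B(x,y)-w_{xy}}{1-w_{xy}},$$

and on $T$ fill $U$ with new independent uniform variables. The right half of (1) follows. Whatever the values conditioned on, $U$ has independent uniform entries, so it is independent of $(u,v)$. Finally, $(u,v,U)$ was built from $B$ and the new variables alone, so it is independent of $\pi$. $\square$

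For $0<\varepsilon<1/2$, form $S(\varepsilon)$ by deleting from $[n]$ the $\lceil\varepsilon n\rceil$ indices with largest $u$-values and the $\lceil\varepsilon n\rceil$ indices with largest $v$-values. Ties are broken by index.

**Lemma 3.** *For each such $\varepsilon$, with probability at least $1-(4/e^2)^n$,*

$$u_x+v_y\le \frac{2}{\varepsilon^2n}\qquad\text{for all }x,y\in S(\varepsilon).$$

**Proof.** Let $t=2/(\varepsilon^2n)$ and $k=\lceil\varepsilon n\rceil$. Suppose the inequality fails. By (1), the $k$ rows of largest $u$ and the $k$ columns of largest $v$ then form a submatrix of $B$ whose entries all exceed $t$. So $C$ has such a $k\times k$ submatrix too, and this has probability at most $\binom nk^2e^{-tk^2}\le4^ne^{-2n}$. $\square$

We use the two sets

$$G=S(1/20),\qquad F=S\big(1/\sqrt{\ln n}\big).$$

For large $n$ we have $G\subseteq F$, $|G|\ge0.9n-2$ and $|F|=n-o(n)$. By Lemma 3, whp

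$$u_x+v_y\le\frac{800}{n}\quad(x,y\in G),\qquad\quad u_x+v_y\le\frac{2\ln n}{n}\quad(x,y\in F).\tag{3}$$

**Lemma 4.** *Whp, $\pi$ has at most $2\ln n$ cycles and each of them meets $F$.*

**Proof.** The number of cycles of a uniform permutation of $[n]$ is distributed as a sum of independent Bernoulli variables with means $1,\frac12,\dots,\frac1n$ [4, Section X.6]. Its mean and variance are at most $1+\ln n$, so Chebyshev's inequality gives the first assertion.

The set $F$ is determined by $(u,v)$, and so is independent of $\pi$. Given $F$, put $m=n-|F|=o(n)$. The expected number of cycles that miss $F$ is

$$\sum_{\ell=1}^m\frac1\ell\cdot\frac{m(m-1)\cdots(m-\ell+1)}{n(n-1)\cdots(n-\ell+1)}\le\sum_{\ell\ge1}\Big(\frac mn\Big)^\ell=o(1).\qquad\square$$

## 3 Analysis of the Traveling Salesman Problem

We now prove Theorem 1. The upper bound occupies Sections 3.1–3.3, where $n$ is assumed large. Section 3.4 gives the lower bound.

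For the upper bound, condition on values of $\pi,u,v$ that satisfy (3) and the conclusion of Lemma 4. By Lemma 2, the entries of $U$ are still independent and uniform. We read them only when they are needed, and we call $U(x,y)$ the *weight* of the edge $(x,\pi(y))$. The construction has two phases.

**Phase 1.** Splice the cycles of $\pi$ into a tour using at most $2\ln n$ edges, called *links*. These may be expensive.

**Phase 2.** Remove the links one at a time, inserting $O(\ln n)$ cheap edges for each.

### 3.1 Phase 1

Let $\pi$ have $r\le2\ln n$ cycles. Let $a_i$ be the least vertex of $F$ on the $i$th cycle, and put $a_{r+1}=a_1$. For each $i$, replace the edge $(a_i,\pi(a_i))$ by the link $(a_i,\pi(a_{i+1}))$. The result runs through the cycles in succession, so it is a tour.

### 3.2 Phase 2

Put $s=\lceil n/6\rceil$, and define the integer $d$ by

$$\frac{n}{200\ln n}<2^d\le\frac{n}{100\ln n}.$$

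**Selection.** A vertex of $G\setminus\{a_1,\dots,a_r\}$ is *fresh* until it is selected, and is never fresh afterwards. To *select for $x$ from a set $Y$*, read $U(x,y)$ for the $s$ lowest-numbered fresh vertices $y\in Y$, and select the $y$ with the smallest value.

We maintain the invariant that a fresh vertex $y$ is followed by $\pi(y)$ in every current path or tour. This holds after Phase 1.

**Forking.** Let $P$ be a directed Hamilton path from $p$ to a non-fresh vertex $x$. If $y$ and $z$ are fresh and $y$ comes before $z$, the *rotation at $(y,z)$* exchanges two segments of $P$:

$$[p\cdots y]\;[\pi(y)\cdots z]\;[\pi(z)\cdots x]\quad\longmapsto\quad[p\cdots y]\;[\pi(z)\cdots x]\;[\pi(y)\cdots z].$$

The result is a Hamilton path from $p$ to $z$. The old edges leaving $y$ and $z$ have been deleted. The inserted edges are $(x,\pi(y))$ and $(y,\pi(z))$, of weights $U(x,y)$ and $U(y,z)$.

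To *fork* $P$, divide its vertices into three consecutive blocks, each of size at least $\lfloor n/3\rfloor$. Then

- select $y$ for $x$ from the first block;
- select $z_0$ for $y$ from the second block;
- select $z_1$ for $y$ from the third block.

Replace $P$ by two paths, its rotations at $(y,z_0)$ and at $(y,z_1)$. Only $x$ and the selected vertices have their outgoing edges changed, so the invariant is preserved.

**Rounds.** For $i=1,\dots,r$ in turn, do the following.

1. Delete the $i$th link from the current tour. This leaves a Hamilton path from $\pi(a_{i+1})$ to $a_i$.
2. Fork this path, then fork both resulting paths, and continue in a fixed order for $d$ generations. This gives $2^d$ Hamilton paths, indexed by $\{0,1\}^d$. They all start at $\pi(a_{i+1})$, and their last vertices are distinct.
3. Read $U(z,a_{i+1})$ for each of these last vertices $z$. Keep the path with the smallest value, and close it into a tour with the edge $(z,\pi(a_{i+1}))$.

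No $a_j$ is ever selected, so each link survives until its own round. Two further points need checking.

*Every selection is possible.* There are $3(2^d-1)r\le0.06n$ selections in all. So at most $0.16n+2+r$ vertices are ever non-fresh. Since $\frac13-0.16>\frac16$, every block contains at least $s$ fresh vertices.

*No entry of $U$ is read twice.* A vertex has its row read only if it is some $a_i$ or has been selected, and no vertex is selected twice. The row of $a_i$, or of a vertex selected as $z_0$ or $z_1$, is consulted once: either when the path ending there is forked, or in step 3. The row of a vertex selected as $y$ is consulted twice, on disjoint blocks.

### 3.3 The cost of the tour

Each entry that we read is new, and its position is determined by the values read earlier. The successive values are therefore independent and uniform. They arrive in a fixed pattern of batches: one of size $s$ for each selection, and one of size $2^d$ for each execution of step 3.

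The path kept in a round has undergone $d$ rotations. The weights of the $2d$ edges they inserted are the minima of $2d$ distinct selection batches. Which batches these are depends only on the path's index in $\{0,1\}^d$. That index is determined by the step 3 batch, and so is independent of all the selection batches.

Let $W$ be the total weight of the edges inserted in the kept paths, together with the $r$ closing edges. We have shown that $W$ is distributed as a sum of independent variables, of which $2dr$ are minima of $s$ uniforms and $r$ are minima of $2^d$ uniforms. The minimum of $k$ uniforms has mean at most $1/k$ and variance at most $1/k^2$. Since $2dr\le6(\ln n)^2$,

$$\mathbf EW\le\frac{2dr}{s}+\frac r{2^d}\le436\,\frac{(\ln n)^2}{n},\qquad \operatorname{Var}W\le\frac{2dr}{s^2}+\frac r{4^d}=O\Big(\frac{(\ln n)^3}{n^2}\Big).$$

By Chebyshev's inequality, $W\le437(\ln n)^2/n$ with probability $1-O(1/\ln n)$, uniformly in the values of $\pi,u,v$ that we fixed.

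By (1), an inserted edge $(x,\pi(y))$ costs at most its weight plus $(u_x+v_y)^+$. In round $i$, the edge leaving $a_i$ and the closing edge have $x,y\in F$. The other $2d-1$ inserted edges have $x,y\in G$. All remaining edges of the final tour belong to $\pi$, and so cost at most $\mathrm{AP}(C)$ together. By (3), whp

$$\mathrm{ATSP}(C)-\mathrm{AP}(C)\le W+2dr\cdot\frac{800}{n}+2r\cdot\frac{2\ln n}{n}\le(437+4800+8)\frac{(\ln n)^2}{n}.$$

This proves the upper bound.

As for the running time, the Hungarian method finds $\pi$ and the Bellman–Ford algorithm finds $v$, each in $O(n^3)$ operations. The $O(n)$ forks take $O(n)$ operations each.

### 3.4 Proof of the lower bound

We now drop all conditioning and let $n\ge2$. For $i\in[n]$, put

$$\Delta_i=\min_{\sigma(i)\ne i}\ \sum_jC(j,\sigma(j))\;-\;\min_{\sigma(i)=i}\ \sum_jC(j,\sigma(j)),$$

where $\sigma$ ranges over permutations. The entry $C(i,i)$ occurs in none of the sums in the first minimum and in all of those in the second. So, given the other entries, $\Delta_i$ is a constant minus $C(i,i)$. Hence

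$$\Pr(0\le\Delta_i\le t)\le t\qquad(t\ge0).$$

A tour has no fixed point, so the first minimum is at most $\mathrm{ATSP}(C)$. If $\pi(i)=i$, the second minimum equals $\mathrm{AP}(C)$, and then

$$0\le\Delta_i\le\mathrm{ATSP}(C)-\mathrm{AP}(C).$$

Since $\pi$ is uniform, Bonferroni's inequality shows that it has a fixed point with probability at least $n\cdot\frac1n-\binom n2\frac1{n(n-1)}=\frac12$. Therefore

$$\Pr\big(\mathrm{ATSP}(C)-\mathrm{AP}(C)>t\big)\ge\frac12-\sum_{i=1}^n\Pr(0\le\Delta_i\le t)\ge\frac12-nt.$$

Integrating over $0\le t\le1/(2n)$ gives $\mathbf E(\mathrm{ATSP}(C)-\mathrm{AP}(C))\ge1/(8n)$, and Theorem 1 is proved. $\square$
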